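\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathcal{L}}

\title{Concentration inequalities of arbitrary log-truncated estimators: confidence $1-\delta$ costs a factor $\sqrt{\log(1/\delta)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Log-truncating the score gives the maximum likelihood estimator (MLE) exponential confidence under second moments. We show that every estimator and every test can be log-truncated. Suppose that a procedure based on $n$ observations succeeds with probability $7/8$ under each bounded reweighting of the population within Kullback--Leibler divergence $\eta\le1$. Then its log-truncated version succeeds with probability $1-\delta$ from $O(n\sqrt{\log(1/\delta)}+\log(1/\delta)/\eta)$ observations, whereas the classical median of blocks uses $n\log(1/\delta)$. No smoothness, stability or tail condition is assumed. The reweighting condition is necessary, and the square root cannot be improved by any method. We apply the results to the MLE in growing dimension, to distribution testing and to agnostic learning.
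\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P$ on a space $\mathcal X$. An estimator is a measurable map $\widehat\theta:\mathcal X^n\to\Theta$ into a metric space $(\Theta,\rho)$. The leading example is the MLE
\begin{equation}\label{eq:MLE}
\widehat\theta=\mathop{\arg\min}_{\theta\in\Theta}\frac1n\sum_{i=1}^n l(X_i,\theta),
\end{equation}
where $l$ is the negative log-likelihood. A test is an estimator with $\Theta=\{0,1\}$. Chebyshev's inequality often shows that $\widehat\theta$ is accurate with probability $7/8$. Reaching probability $1-\delta$ is much harder.

\citet{YLW} take two routes to this goal for a one-dimensional MLE. The first applies unbounded-difference inequalities in the style of \citet{MP}, and needs exponential moments. (\citealp{EEP} have since obtained a sharp tensorization of this kind, and one-sided bounds for heavy tails.) The second passes the score through the logarithmic influence function of \citet{Catoni}. It needs only second moments, but it relies on a scalar estimating equation that is a sum over the observations. This raises a general question. Which estimators can be modified to have exponential confidence, and how many observations does the modification cost?

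The classical answer is to split the data into about $\log(1/\delta)$ blocks, compute the estimator on each block and take a median \citep{NY,HS}. The same device is standard in learning theory \citep{HKLW}. It multiplies the sample size by $\log(1/\delta)$. This factor has been reduced in particular problems, each time by a separate construction: for mean vectors \citep{LM,DKP}, for several testing problems \citep{DGPP,DGKPP}, and for learners with leave-one-out guarantees \citep{ACSZ}. Overlapping blocks improve the constant for the mean \citep{Minsker}. \citet{SS} use overlapping blocks to privatize an arbitrary statistic, but their failure probability grows with the number of blocks. We know of no earlier improvement on the factor $\log(1/\delta)$ for estimators without special structure.

We show that the right factor is $\sqrt{\log(1/\delta)}$, once the estimator meets a condition that high confidence itself forces. Our contributions are the following.
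\begin{itemize}
\item Theorem \ref{thm:main} is the main result. It log-truncates an arbitrary estimator and attains confidence $1-\delta$ from $N\asymp n\sqrt{\log(1/\delta)}+\log(1/\delta)$ observations. The estimator only has to succeed with constant probability on i.i.d.\ samples from the laws $Q\le4P$ at divergence $O(\log(1/\delta)/N)$ from $P$. Such laws inherit the moment bounds of $P$, so a second-moment calculation usually verifies this. The theorem also allows adversarial outliers.
\item Theorem \ref{thm:lower} shows that every estimator with confidence $1-\delta$ satisfies such a condition, and that the factor $\sqrt{\log(1/\delta)}$ is optimal.
\item If the estimator also tolerates unbounded reweightings, truncation is unnecessary. A majority vote over $O(\log(1/\delta))$ random subsamples then attains the same factor (Theorem \ref{thm:vote}).
\item For a linear functional of a $d$-dimensional MLE, Corollary \ref{cor:MLE} gives a sub-Gaussian oracle inequality under second moments when $N\gtrsim d^2+\log(1/\delta)$. The corresponding bound for the median of blocks needs $N\gtrsim d^2\log(1/\delta)$.
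\end{itemize}

Several ideas in the proofs come from earlier work. The reweighting condition is related to the resilience of \citet{SCV}. Proposition \ref{prop:dec} is a finite de Finetti theorem. Other information-theoretic results of this type condition on part of the sample \citep{BGK}, and \citet{BV} use that technique with subsampling to compare adaptive and oblivious adversaries, at a polynomial cost in sample size. Such conditioning can destroy the bound $Q\le4P$. We instead use a decoupled tangent sequence \citep{dlPG} together with the ghost-sample signs of \citet{SZ}. The use of an odd logarithmic influence function is Catoni's idea, and the induction in Lemma \ref{lem:var} is in the spirit of \citet{Talagrand}.

\textbf{Notations}. Sample spaces are standard Borel and $\Theta$ is separable. Put $[N]=\{1,\ldots,N\}$. We write $\law(Z)$ for the law of $Z$ and $\I(\cdot\,;\cdot)$ for mutual information. The Kullback--Leibler and chi-square divergences are $D(Q\|P)$ and $\chi^2(Q\|P)$. Total variation satisfies Pinsker's inequality $\TV\le\sqrt{D/2}$. The relation $Q\le LP$ means that $Q(A)\le LP(A)$ for all $A$. By the elementary inequality $x\log x-x+1\ge\frac{3(x-1)^2}{2(x+2)}$,
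\begin{equation}\label{eq:chi}
\chi^2(Q\|P)\le\tfrac23(L+2)D(Q\|P)\quad\text{whenever }Q\le LP.
\end{equation}
The \emph{bounded reweightings} of $P$ are the probability measures in
\[
\mathcal B(P,\eta):=\{Q:\ Q\le4P,\ D(Q\|P)\le\eta\}.
\]
They satisfy $\chi^2(Q\|P)\le4\eta$. Norms are Euclidean or operator norms, and $C$ denotes a universal constant.

\section{From Subsampling to Log-truncated Estimators}

\subsection{Non-asymptotic results for subsamples}

Conditioning $N$ independent observations on an event of probability $e^{-t}$ creates a divergence $t$. A random subsample of size $m$ inherits a divergence of at most $tm/N$. This is small when $m\ll N/t$, which is the block size in the classical method. The next result shows that the subsample remains close to a \emph{mixture of i.i.d.\ samples} in the much larger range $m\ll N/\sqrt t$. It also identifies the components of the mixture.

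\begin{proposition}[Decoupling of subsamples]\label{prop:dec}
Let $Y=(Y_1,\ldots,Y_N)$ have law $\nu$, and let $\mu$ be a probability measure with $D:=D(\nu\|\mu^N)<\infty$. Put
\[
q_j:=\law(Y_j\mid Y_1,\ldots,Y_{j-1}),\qquad \bar q:=\frac1N\sum_{j=1}^Nq_j .
\]
Let $J$ be a uniformly random $m$-tuple of distinct indices, independent of $Y$, with $1\le m\le N/4$. Then
\begin{equation}\label{eq:dec}
\TV\big(\law(Y_J),\,\E\,\bar q^{\,m}\big)\le\frac{3m}{N}\sqrt D
\qquad\text{and}\qquad \E D(\bar q\|\mu)\le\frac DN .
\end{equation}
\end{proposition}

The first consequence concerns subsample aggregation \citep{BY} without truncation.

\begin{theorem}[Plain vote]\label{thm:vote}
Let $t=\log(2/\delta)\ge1$ and $N\ge24n\sqrt t$. Suppose that a Borel set $B\subset\Theta$ satisfies $Q^n(\widehat\theta\notin B)\le1/8$ for every $Q$ with $D(Q\|P)\le8t/N$. Evaluate $\widehat\theta$ on $\lceil32t\rceil$ subsamples of size $n$. Each is drawn without replacement from $X_1,\ldots,X_N$, independently of the other draws. Then, with probability at least $1-\delta$, more than half of the outputs lie in $B$.
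\end{theorem}

\textbf{Remark 1.} A Kullback--Leibler ball contains laws that magnify rare outliers. The hypothesis of Theorem \ref{thm:vote} therefore typically fails for the MLE with heavy-tailed data. For the plain vote it cannot be restricted to bounded reweightings. Indeed, let $P(\{x_0\})=1/(32n)$, and let $\widehat\theta$ fail exactly when its sample contains $x_0$. It succeeds with probability at least $7/8$ under every $Q\le4P$. However, with probability at least $e^{-CN/n}$ the point $x_0$ occurs $N/n$ times or more, and then most subsamples contain it. So the plain vote needs $N\gtrsim n\log(1/\delta)$.

\subsection{Log-truncated estimators}

We now limit the influence of each observation on the vote. Add to the sample space a symbol $*$ for a missing value, and write $\bar{\mathcal X}=\mathcal X\cup\{*\}$ and $\bar P=\frac12(P+\delta_*)$. Our influence function is
\begin{equation}\label{eq:phi}
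\varphi(z)=\operatorname{sign}(z)\log\frac{2}{1+e^{-|z|}} .
\end{equation}
It is odd, with $0<\varphi'\le1/2$ and $|\varphi|<\log2$.

Let $F:\bar{\mathcal X}^N\to\mathbb R$ be bounded and measurable, and let $x\in\mathcal X^N$ be the data. Start from $W_N=F$. For $j=N,\ldots,1$ and $y\in\bar{\mathcal X}^{j-1}$, set
\begin{equation}\label{eq:rec}
W_{j-1}(y)=W_j(y,*)+\varphi\big(W_j(y,x_j)-W_j(y,*)\big).
\end{equation}
We call $TF(x):=W_0$ the \emph{log-truncated average} of $F$. It uses only the values $F(y)$ with $y_j\in\{x_j,*\}$ for all $j$. If $\varphi(z)$ were replaced by $z/2$, it would be the ordinary average of these values. If $F(y)=\sum_{y_j\ne*}f(y_j)$, it is the Catoni-type sum $\sum_j\varphi(f(x_j))$.

\begin{lemma}\label{lem:var}
{\rm(a)} The map $F\mapsto TF$ is nondecreasing, and $T(c-F)=c-TF$ for every constant $c$. Replacing one observation changes $TF$ by at most $\log4$.

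{\rm(b)} For every $F$ and $P$ there is a law $\nu$ on $\bar{\mathcal X}^N$ such that
\begin{equation}\label{eq:var}
\log\E e^{TF(X_1,\ldots,X_N)}\le\E_\nu F-D(\nu\|\bar P^N),
\end{equation}
and whose successive conditional laws $q_j$ satisfy
\begin{equation}\label{eq:adm}
q_j(A)\le3\,q_j(\{*\})\,P(A)\quad\text{for all measurable }A\subset\mathcal X.
\end{equation}
\end{lemma}

The right side of \eqref{eq:var} is the expression in the Gibbs variational formula. What truncation adds is the constraint \eqref{eq:adm}.

Now take any estimator $\widehat\theta:\mathcal X^n\to\Theta$ and a tuning parameter $t>0$. For $y\in\bar{\mathcal X}^{8n}$, let $\bar\theta(y)$ be $\widehat\theta$ applied to the first $n$ non-missing entries of $y$. If there are fewer than $n$, let $\bar\theta(y)$ be a fixed point of $\Theta$. For a Borel set $B\subset\Theta$ and $y\in\bar{\mathcal X}^N$, let $U_B(y)$ be the proportion of $8n$-tuples $J$ of distinct indices with $\bar\theta(y_J)\in B$. The \emph{log-truncated vote} for $B$ is
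\begin{equation}\label{eq:V}
V(B):=\frac1{4t}\,T(4t\,U_B)(x).
\end{equation}
By Lemma \ref{lem:var}(a), $V$ is nondecreasing and $V(B^c)=1-V(B)$. Hence any two sets with vote above $1/2$ intersect.

Only a finite set $\Theta_x$ of values of $\bar\theta$ enters \eqref{eq:V}, and $V(B)=V(B\cap\Theta_x)$. Among the closed balls with center in $\Theta_x$ and vote above $1/2$, take one of smallest radius, breaking ties by a fixed order of the subsamples. Its center $\widetilde\theta$ is the \emph{log-truncated estimator}. When $\Theta=\mathbb R$, we also define $\widetilde\theta_{\rm med}=\min\{\theta:V((-\infty,\theta])>1/2\}$. Both depend only on $\widehat\theta$, $t$ and the data.

\begin{theorem}[Concentration of log-truncated estimators]\label{thm:main}
Let $\delta\in(0,1/e]$, let $k\ge0$ be an integer, and let
\[
t=\log(1/\delta)+k\log4,\qquad N\ge\max\{110\,n\sqrt t,\ 800\,t\}.
\]
The data are $N$ independent draws from $P$, of which at most $k$ are then replaced by an adversary who sees them all. Suppose that a Borel set $B\subset\Theta$ satisfies
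\begin{equation}\label{eq:H}
Q^n(\widehat\theta\notin B)\le1/8\quad\text{for every }Q\in\mathcal B(P,20t/N).
\end{equation}
Then $V(B)>1/2$ with probability at least $1-\delta$. In particular, if \eqref{eq:H} holds for the closed ball of radius $r\ge0$ about $\theta^*$, then
\[
\pr\{\rho(\widetilde\theta,\theta^*)>3r\}\le\delta .
\]
When $\Theta=\mathbb R$, we also have $\pr\{|\widetilde\theta_{\rm med}-\theta^*|>r\}\le\delta$.
\end{theorem}

The next theorem shows that neither the condition nor the square root can be avoided. Part (i) is the usual change of measure.

\begin{theorem}[Optimality]\label{thm:lower}
{\rm(i)} Suppose that an estimator $\check\theta$ based on $N$ observations satisfies $P^N(\check\theta\notin B)\le\delta\le2^{-16}$. Then $Q^N(\check\theta\notin B)\le1/8$ whenever $D(Q\|P)\le\log(1/\delta)/(16N)$.

{\rm(ii)} For every $n\ge2000$ there is a finite model with a parameter of interest $\theta\in\{0,1\}$ and the following two properties. An MLE based on $n$ observations recovers $\theta$ with probability at least $7/8$ under every $Q\in\mathcal B(P,1/8)$, for every $P$ in the model. Yet, if $0<\log\frac1{2\delta}\le n^2/441$, any procedure that recovers $\theta$ with probability at least $1-\delta$ throughout the model needs
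\[
N\ge\frac n{21}\sqrt{\log\frac1{2\delta}} .
\]
\end{theorem}

\textbf{Remark 2.} Consider any model and parameter, and put $t=\log(1/\delta)$ with $\delta\le2^{-16}$. Let $N(r,\delta)$ be the least sample size that gives error $r$ with confidence $1-\delta$. Let $n(r,\eta)$ be the least sample size that gives error $r$ with confidence $7/8$ when the data come from an arbitrary $Q\in\mathcal B(P,\eta)$. Theorems \ref{thm:main} and \ref{thm:lower}(i) give
\[
N(r,\delta)\ge\frac1{17}\inf_{\eta>0}\Big\{n(r,\eta)+\frac t\eta\Big\},\qquad
N(3r,\delta)\le C\inf_{\eta>0}\Big\{n(r,\eta)\sqrt t+\frac t\eta+t\Big\}.
\]
The classical bound $O(nt)$ is a special case. By Pinsker's inequality, an estimator with confidence $15/16$ under $P$ has confidence $7/8$ on $\mathcal B(P,1/(128n))$.

\textbf{Remark 3.} The recursion \eqref{eq:rec} has $2^N$ leaves. Theorem \ref{thm:main} is thus a statement about sample size and, unlike Theorem \ref{thm:vote}, does not give an efficient algorithm. Its constants are not optimized. Its optimality concerns the class of all problems: in a particular one, such as mean estimation, a dedicated estimator can do better.

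\medskip
We return to the MLE \eqref{eq:MLE}, now with $\Theta=\mathbb R^d$. Let $l(x,\cdot)$ be twice continuously differentiable, with gradient $\dot l$ and Hessian $\ddot l$, and let $\E\dot l(X,\theta^*)=0$. Assume that, for all $x$ and $\theta$,
\begin{equation}\label{eq:cond}
\ddot l(x,\theta)\succeq c_HI_d,\qquad\|\ddot l(x,\theta)-\ddot l(x,\theta^*)\|\le c(x)\|\theta-\theta^*\|,
\end{equation}
where $c_H>0$ and $\E c(X)<\infty$. The first inequality is the Hessian condition of \citet{YLW}. Assume also that $\dot l(X,\theta^*)$ and $\ddot l(X,\theta^*)$ have finite second moments. For $a\in\mathbb R^d$, put
\[
H=\E\ddot l(X,\theta^*),\quad u=H^{-1}a,\quad\Sigma=\operatorname{Cov}\dot l(X,\theta^*),\quad\Gamma=\operatorname{Cov}\big(\ddot l(X,\theta^*)u\big),
\]
\[
\sigma^2=u^\top\Sigma u,\qquad\kappa=\frac{\sqrt{\|\Gamma\|\|\Sigma\|}}{c_H}+\frac{\|u\|\|\Sigma\|\,\E c(X)}{c_H^2}.
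\]
In a well-specified regular model, $\sigma^2$ is the Cram\'er--Rao variance for $a^\top\theta^*$.

\begin{corollary}[Oracle inequality for the log-truncated MLE]\label{cor:MLE}
Let $t$ and the data be as in Theorem \ref{thm:main}, with $N\ge800t$. Put $n=\lfloor N/(110\sqrt t)\rfloor$, and build $\widetilde\theta_{\rm med}$ from the real-valued estimator $a^\top\widehat\theta$. Then, with probability at least $1-\delta$,
\[
|\widetilde\theta_{\rm med}-a^\top\theta^*|\le C\Big(\sigma\sqrt{\frac tN}+\kappa\,\frac{d\sqrt t+t}{N}\Big).
\]
\end{corollary}

The sub-Gaussian term dominates once $N\gtrsim(\kappa/\sigma)^2(d^2+t)$. The same calculation for the median of blocks gives the remainder $\kappa dt/N$, and so requires $N\gtrsim(\kappa/\sigma)^2d^2t$. No knowledge of $\sigma$, $\kappa$ or the Fisher information is used.

\textbf{Remark 4.} We give two further examples, with $t=\log(2/\delta)$ and $\epsilon\in(0,1)$.

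(a) \emph{Testing.} We wish to decide whether $P$ is uniform on $[K]$ or at total variation distance at least $\epsilon$ from uniform. Let $x$ be the chi-square divergence of $Q$ from the uniform law. For $Q\in\mathcal B(P,\epsilon^2/8)$, we have $x\le\epsilon^2/2$ in the first case and $x\ge4(3\epsilon/4)^2>2\epsilon^2$ in the second. The collision statistic $K\binom n2^{-1}\sum_{i<j}1\{X_i=X_j\}-1$ has mean $x$ under $Q$, and variance at most
\[
\frac{2K(1+x)}{n(n-1)}+\frac4n\big(x+\sqrt K\,x^{3/2}\big).
\]
By Chebyshev's inequality, comparing it with $\epsilon^2$ succeeds with probability $7/8$ when $n\ge C\sqrt K/\epsilon^2$. Theorem \ref{thm:main} then gives confidence $1-\delta$ from $O((\sqrt{Kt}+t)/\epsilon^2)$ observations. This is the optimal order, found by \citet{DGPP} through the analysis of a specially chosen statistic. Here it follows from a variance bound, and $O(t)$ of the observations may be corrupted.

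(b) \emph{Learning.} Take any hypothesis class and any loss with values in $[0,1]$. Suppose that, under every distribution, a learner has excess risk at most $\epsilon$ with probability $7/8$ from $n$ examples. If $D(Q\|P)\le\epsilon^2/2$, all risks under $P$ and $Q$ differ by at most $\epsilon/2$. So Theorem \ref{thm:vote} applies to the set $B$ of predictors with excess risk at most $2\epsilon$ under $P$. Choose among the $\lceil32t\rceil$ outputs using $O(t/\epsilon^2)$ fresh examples. This gives excess risk $3\epsilon$ with confidence $1-2\delta$ from
\[
O\big(n\sqrt t+t/\epsilon^2\big)
\]
examples, in place of the classical $O(nt+t/\epsilon^2)$. The reduction preserves properness and polynomial running time.

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:dec}]
Put $D_j=\E D(q_j\|\mu)$. The chain rule gives $\sum_jD_j=D$, so the second claim in \eqref{eq:dec} follows by convexity. For the first claim, write
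\[
\beta:=\frac{m^2D}{N(N-m+1)}.
\]

We generate $Y$ together with a ghost sequence $Y'$. At time $j$, given the past, draw independently a fair sign $\tau_j$ and two points $Z_j^+,Z_j^-$ with law $q_j$. Set
\[
Y_j=Z_j^{\tau_j},\qquad Y_j'=Z_j^{-\tau_j},\qquad Z_j=(Z_j^+,Z_j^-),\qquad\xi_j=(\tau_j,Z_j).
\]
Given the past and $\tau_j$, the pair $(Y_j,Y_j')$ has law $q_j\otimes q_j$, and $q_j$ depends only on $Y_1,\ldots,Y_{j-1}$. Hence $Y$ has law $\nu$, and $\tau$ is independent of $(Y,Y')$. Moreover, given $Y$, the $Y_j'$ are independent with laws $q_j$.

\textbf{Step 1}. For every fixed $S\subset[N]$,
\begin{equation}\label{eq:swap}
\TV\big(\law(Y_S),\law(Y_S')\big)\le\sqrt{2\,\I(\tau_S;Z_S)}.
\end{equation}
Indeed, the laws $\law(Z_S\mid\tau_S=s)$ are obtained from one another by swapping entries within pairs. Their average $\law(Z_S)$ is invariant under such swaps. They therefore all have the same divergence from $\law(Z_S)$, and this common value is $\I(\tau_S;Z_S)$. When all signs in $s$ are positive, $Z_S^+$ has the law of $Y_S$. When all are negative, it has the law of $Y_S'$. Two applications of Pinsker's inequality give \eqref{eq:swap}.

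\textbf{Step 2}. We show that the average of $\I(\tau_S;Z_S)$ over all $S$ of size $m$ is at most $2\beta$.

Write $S_{>j}=\{i\in S:i>j\}$, define $S_{<j}$ likewise, and put
\[
\iota_j(S):=\I(\xi_j;\xi_{S_{>j}}\mid\xi_{<j}).
\]
This quantity does not depend on whether $j\in S$. The sign $\tau_j$ is independent of $(\xi_{<j},Z_j)$. By the chain rule,
\begin{align}
\I(\tau_S;Z_S)&=\sum_{j\in S}\I(\tau_j;Z_S\mid\tau_{S_{<j}})\le\sum_{j\in S}\I(\tau_j;\xi_{<j},Z_j,\xi_{S_{>j}})\nonumber\\
&=\sum_{j\in S}\I(\tau_j;\xi_{S_{>j}}\mid\xi_{<j},Z_j)\le\sum_{j\in S}\iota_j(S).\label{eq:inside}
\end{align}

Next we bound the sum of $\iota_j(S)$ over the indices \emph{outside} a set $S$. Let $\omega$ be the product of the law of a fair sign with $\mu\otimes\mu$, and put
\[
b_j:=\E D\big(\law(\xi_{S_{>j}}\mid\xi_{\le j})\,\big\|\,\omega^{|S_{>j}|}\big),\qquad0\le j\le N.
\]
Then $0\le b_j\le2D$ and $b_N=0$. If $j\in S$, the chain rule gives $b_{j-1}=2D_j+b_j$. If $j\notin S$, then $b_{j-1}$ and $b_j$ concern the same variables and differ only by conditioning on $\xi_j$, so $b_j-b_{j-1}=\iota_j(S)$. Summing over $j$,
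\begin{equation}\label{eq:outside}
\sum_{j\notin S}\iota_j(S)=2\sum_{j\in S}D_j-b_0\le2\sum_{j\in S}D_j .
\end{equation}
The map $(S,j)\mapsto(S\setminus\{j\},j)$ turns the sum in \eqref{eq:inside} into the sum in \eqref{eq:outside}:
\[
\sum_{|S|=m}\sum_{j\in S}\iota_j(S)=\sum_{|S|=m-1}\sum_{j\notin S}\iota_j(S)\le2\binom{N-1}{m-2}D,
\]
where the right side is zero if $m=1$. Since $\binom{N-1}{m-2}/\binom Nm=\frac{m(m-1)}{N(N-m+1)}$, the claim follows. With \eqref{eq:swap} and Jensen's inequality, we obtain
\begin{equation}\label{eq:ghost}
\TV\big(\law(Y_J),\law(Y_J')\big)\le2\sqrt\beta .
\end{equation}

\textbf{Step 3}. It remains to compare $Y_J'$ with an i.i.d.\ sample from $\bar q$. Condition on $Y$. We have $q_j\le N\bar q$ and $N\ge4$, so \eqref{eq:chi} gives
\[
w:=\frac1N\sum_j\chi^2(q_j\|\bar q)\le\sum_jD(q_j\|\bar q)=\sum_jD(q_j\|\mu)-ND(\bar q\|\mu).
\]
In particular, $\E w\le D$. Let $r_s$ be the average of $q_j$ over $j\notin\{J_1,\ldots,J_s\}$. This is the conditional law of $Y'_{J_{s+1}}$ given $Y$, the first $s$ indices and their ghost values. The variance formula for sampling without replacement gives
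\[
\E[\chi^2(r_s\|\bar q)\mid Y]=\frac{s\,w}{(N-s)(N-1)}.
\]
By the chain rule, convexity and $D(\cdot\|\cdot)\le\chi^2(\cdot\|\cdot)$,
\[
D\big(\law(Y_J'\mid Y)\,\|\,\bar q^{\,m}\big)\le\sum_{s=0}^{m-1}\frac{s\,w}{(N-s)(N-1)}\le\frac{m^2w}{2N(N-m+1)}.
\]
The right side has mean at most $\beta/2$, so $\TV(\law(Y_J'),\E\bar q^{\,m})\le\frac12\sqrt\beta$. Adding \eqref{eq:ghost} gives $\frac52\sqrt\beta$. This is at most $3m\sqrt D/N$, because $N-m+1\ge3N/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vote}]
Let $U$ be the proportion of ordered subsamples of size $n$ on which $\widehat\theta\notin B$, and let $A=\{U\ge3/8\}$. Suppose that $P^N(A)>e^{-t}$. The law $\nu=P^N(\cdot\mid A)$ then has $D:=D(\nu\|P^N)<t$. Proposition \ref{prop:dec} with $m=n$ and Markov's inequality give
\[
\frac38\le\E_\nu U\le\frac18+\nu\Big\{D(\bar q\|P)>\frac{8t}N\Big\}+\frac{3n}N\sqrt D<\frac18+\frac18+\frac18,
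\]
a contradiction. So $P^N(A)\le e^{-t}$. Given data outside $A$, the runs fail independently with probability less than $3/8$. By Hoeffding's inequality, at least half of them fail with probability at most $\exp(-2\cdot32t/64)=e^{-t}$. The total is $2e^{-t}=\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
(a) The map $(a,b)\mapsto b+\varphi(a-b)$ is nondecreasing in both arguments, is odd, and commutes with the addition of a constant to both arguments. Compositions inherit these properties, which proves the first two claims. Replacing $x_j$ leaves $W_j$ unchanged and moves each $W_{j-1}(y)$ by at most $2\log2$. The remaining steps are nondecreasing and commute with constants, so they do not enlarge this change.

(b) For $a,b>0$, let
\[
G(a,b):=b\,e^{\varphi(\log(a/b))}=
\begin{cases}(a+b)/2,&a\le b,\\ 2ab/(a+b),&a\ge b.\end{cases}
\]
The function $G(\cdot,1)$ is concave, because both pieces are concave and have slope $1/2$ at $1$. Hence $G(a,b)=b\,G(a/b,1)$ is jointly concave. It is nondecreasing in each argument. It is also at most $(a+b)/2$ and at most $2b$, that is,
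\begin{equation}\label{eq:G}
G(a,b)\le\tfrac12b+\tfrac12\min\{a,3b\}.
\end{equation}
Define deterministic positive functions by $v_N=e^F$ and
\[
v_{j-1}(y)=\int\min\{v_j(y,z),\,3v_j(y,*)\}\,\bar P(dz).
\]
We claim that $\E e^{W_j(y)}\le v_j(y)$ for every $j$ and $y\in\bar{\mathcal X}^j$. This is clear for $j=N$. Suppose it holds for $j$. By \eqref{eq:rec}, $e^{W_{j-1}(y)}=G(e^{W_j(y,X_j)},e^{W_j(y,*)})$, and the function $W_j$ depends only on $X_{j+1},\ldots,X_N$. Jensen's inequality given $X_j$, monotonicity and \eqref{eq:G} yield
\[
\E e^{W_{j-1}(y)}\le\E\,G\big(v_j(y,X_j),v_j(y,*)\big)\le v_{j-1}(y).
\]
This proves the claim. In particular, $\E e^{TF}\le v_0$.

Let $\nu$ have the conditional laws
\[
q_j(dz\mid y)=\frac{\min\{v_j(y,z),\,3v_j(y,*)\}}{v_{j-1}(y)}\,\bar P(dz).
\]
Then $q_j(\{*\}\mid y)=v_j(y,*)/(2v_{j-1}(y))$, and \eqref{eq:adm} follows. Finally,
\[
\frac{d\nu}{d\bar P^N}\le\prod_{j=1}^N\frac{v_j}{v_{j-1}}=\frac{e^F}{v_0}.
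\]
Hence $D(\nu\|\bar P^N)\le\E_\nu F-\log v_0$, which gives \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $F=4t\,U_{B^c}$, and let $X$ be the uncorrupted sample. For a law $R$ on $\bar{\mathcal X}$, put $\Phi(R)=R^{8n}(\bar\theta\notin B)$.

\textbf{Step 1}. Take $\nu$ from Lemma \ref{lem:var}(b), and write $D=D(\nu\|\bar P^N)$. Apply Proposition \ref{prop:dec} with $\mu=\bar P$ and $m=8n\le N/4$. Since $z\sqrt D-D/2\le z^2/2$ for all $z$,
\begin{align}
\log\E e^{TF(X)}&\le4t\,\E_\nu\Phi(\bar q)+\frac{96\,tn}N\sqrt D-D\nonumber\\
&\le\E_\nu\Big[4t\,\Phi(\bar q)-\frac N2D(\bar q\|\bar P)\Big]+\frac12\Big(\frac{96\,tn}N\Big)^2.\label{eq:master}
\end{align}
The last term is at most $\frac12(96/110)^2t<0.4t$.

\textbf{Step 2}. We show that the bracket in \eqref{eq:master} never exceeds $0.6t$. It is nonpositive if $D(\bar q\|\bar P)\ge8t/N$. So suppose that $D(\bar q\|\bar P)<8t/N\le1/100$, and write $\bar q=\alpha\delta_*+(1-\alpha)Q$ with $Q$ a law on $\mathcal X$.

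Pinsker's inequality gives $\alpha\le\frac12+\sqrt{1/200}<\frac47$. The constraint \eqref{eq:adm} is linear in $q_j$, so $\bar q$ satisfies it too. This means that $(1-\alpha)Q\le3\alpha P$, and hence $Q\le4P$. The chain rule gives $(1-\alpha)D(Q\|P)\le D(\bar q\|\bar P)$, and hence $D(Q\|P)\le\frac73\cdot\frac{8t}N\le\frac{20t}N$. Thus \eqref{eq:H} applies to $Q$.

Let $M$ be the number of non-missing entries among $8n$ independent draws from $\bar q$. Since $(5/8)^8<1/40$,
\[
\pr(M\le n-1)\le8^{n-1}\E8^{-M}=8^{n-1}\Big(\alpha+\frac{1-\alpha}8\Big)^{8n}\le8^{n-1}\Big(\frac58\Big)^{8n}\le\frac1{40}.
\]
Given $M\ge n$, the first $n$ non-missing entries are i.i.d.\ with law $Q$. Therefore $\Phi(\bar q)\le\frac18+\frac1{40}=0.15$, and the bracket is at most $0.6t$.

\textbf{Step 3}. Steps 1 and 2 give $\E e^{TF(X)}\le e^t$. By Markov's inequality,
\[
\pr\{TF(X)\ge2t-k\log4\}\le e^{-t+k\log4}=\delta .
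\]
Outside this event, Lemma \ref{lem:var}(a) shows that $TF(x)<2t$ for every $x$ that differs from $X$ in at most $k$ places. That is, $V(B^c)<1/2$ and $V(B)>1/2$.

Now let $B$ be the closed ball of radius $r$ about $\theta^*$, and suppose that $V(B)>1/2$. Since $V(\emptyset)=0$, the ball $B$ contains a point of $\Theta_x$. The ball of radius $2r$ about that point contains $B$, and so has vote above $1/2$. The ball that defines $\widetilde\theta$ therefore has radius at most $2r$. It meets $B$, so $\rho(\widetilde\theta,\theta^*)\le3r$. If $\Theta=\mathbb R$, then $V((-\infty,\theta^*+r])>1/2$ and $V((-\infty,\theta^*-r))<1/2$, so $\widetilde\theta_{\rm med}\in B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Data processing applied to the event $\{\check\theta\notin B\}$ gives
\[
Q^N(\check\theta\notin B)\log(1/\delta)\le ND(Q\|P)+\log2 .
\]
Each term on the right is at most $\log(1/\delta)/16$.

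(ii) Let $K=\lfloor n^2/400\rfloor$, so that $K\ge n^2/441$. The parameters are $\theta\in\{0,1\}$ and a nuisance vector $b\in\{0,1\}^K$. An observation is $(i,s,\,b_i+s\theta\bmod2)$, with $(i,s)$ uniform on $[K]\times\{0,1\}$. Call two observations \emph{matched} if they have the same $i$ and different $s$. A matched pair determines $\theta$, so every MLE is correct when the sample contains one.

Let $Q\in\mathcal B(P,1/8)$, and regard it as a law of $(i,s)$. Then $Q(i,s)\le2/K$ and $\TV(Q,P)\le1/4$. The second bound gives $\sum_i\min_sQ(i,s)\ge\frac12-\frac14$. By the Cauchy--Schwarz inequality, two independent draws are matched with probability
\[
\pi=2\sum_iQ(i,0)Q(i,1)\ge\frac1{8K}.
\]
Let $M$ be the number of matched pairs among $n$ draws, so that $\E M=\binom n2\pi$. Two pairs that share one draw are both matched with probability at most $2\pi/K$. Hence $\operatorname{Var}M\le(1+4n/K)\E M$. For $n\ge2000$, Chebyshev's inequality gives
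\[
Q^n(M=0)\le\frac{16(K+4n)}{n(n-1)}<\frac18 .
\]

For the lower bound, we may assume that $N\le K$, since $K\ge\frac n{21}\sqrt{\log\frac1{2\delta}}$. Draw $(\theta,b)$ uniformly at random. Each observation matches an earlier one with conditional probability at most $N/(2K)$. So there is no matched pair with probability at least $(1-N/(2K))^N\ge e^{-N^2/K}$. On that event the data are independent of $\theta$. Every procedure therefore has worst-case error probability at least $\frac12e^{-N^2/K}$. This forces $N^2\ge K\log\frac1{2\delta}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:MLE}]
Put $\eta=20t/N$, and let $Q\in\mathcal B(P,\eta)$. Suppose that a vector $f(X)$ has mean zero and covariance $S$ under $P$. Then $\E_Q\|f\|^2\le4\operatorname{tr}S$, and $\|\E_Qf\|^2\le\chi^2(Q\|P)\|S\|$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:second}
\E_{Q^n}\Big\|\frac1n\sum_{i=1}^nf(X_i)\Big\|^2\le\frac{4\operatorname{tr}S}n+4\eta\|S\| .
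\end{equation}
Let $g_n$, $H_n$ and $c_n$ be the sample means of $\dot l(X_i,\theta^*)$, $\ddot l(X_i,\theta^*)$ and $c(X_i)$, and put $\gamma=d/n+\eta$. By \eqref{eq:second}, the bound $Q\le4P$ and Markov's inequality, each of the following fails with $Q^n$-probability at most $1/32$:
\begin{align*}
(u^\top g_n)^2&\le128\sigma^2(1/n+\eta),&\|g_n\|^2&\le128\|\Sigma\|\gamma,\\
\|(H_n-H)u\|^2&\le128\|\Gamma\|\gamma,&c_n&\le128\,\E c(X).
\end{align*}
Let $\Delta=\widehat\theta-\theta^*$. By \eqref{eq:cond}, we have $\|\Delta\|\le\|g_n\|/c_H$ and $0=g_n+H_n\Delta+R$ with $\|R\|\le\frac12c_n\|\Delta\|^2$. Multiplying by $u^\top$ and using $Hu=a$,
\[
a^\top\Delta=-u^\top g_n-\big((H_n-H)u\big)^\top\Delta-u^\top R .
\]
So $|a^\top\Delta|\le r:=C(\sigma\sqrt{1/n+\eta}+\kappa\gamma)$ with $Q^n$-probability at least $7/8$. This is \eqref{eq:H} for the interval of radius $r$ about $a^\top\theta^*$. Finally, $N\ge800t$ and $t\ge1$ imply that $n\ge1$ and $1/n\le220\sqrt t/N$. Theorem \ref{thm:main} now gives the stated bound.
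\end{proof}

\end{document}
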